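# The Power Cost of Size Control under Stationary Gaussian Errors: A One-Cycle Formula and an Adaptive Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of one linear restriction in a fixed-design regression that control size under all stationary Gaussian errors with a spectral density. The benchmark is the generalized least squares standard error obtained after adding one complex sinusoid, at the least favorable frequency, to the regressors. At every true spectral density, no such test can detect effects of smaller order than this benchmark. The order is attained if the true density is a doubling weight divided by the squared modulus of a polynomial, as ARFIMA spectra are. The constants depend on level, power, the number of regressors and the regularity class, but not on sample size or design. A single test attains the order simultaneously over a nonparametric class of spectra that vary boundedly over octaves. In models with an intercept, this class covers short memory, long memory and near unit roots.

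## 1 Introduction

Autocorrelation robust tests studentize a least squares estimator by a nonparametric estimator of its variance (Newey and West (1987), Andrews (1991), Kiefer and Vogelsang (2005)). Their usual justification is asymptotic, with the error spectrum held fixed. Preinerstorfer and Pötscher (2016) showed that in finite samples they can have size one.

Pötscher and Preinerstorfer (2018), PP from now on, found conditions on the design under which a large enough critical value controls size for all stationary Gaussian errors at once. Roughly, the tested part of the regression must not contain a cycle. These conditions hold generically, and they are often necessary (Pötscher and Preinerstorfer (2019)).

These results say when size can be controlled, but not what it costs. With the spectrum unrestricted, the 5% critical values that PP compute for t-statistics range from about 3 to 33, against a conventional value of 2.26. Such numbers could reflect a weakness of the statistics, or a limit faced by every test. The question is thus how large an effect must be before *some* size-controlled test detects it, and whether one test can do nearly this well without knowing the spectrum.

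In the present paper we answer this question up to constant factors, for Gaussian errors, nonstochastic regressors and one restriction. Let $V(f)$ be the variance of the generalized least squares (GLS) estimator under the true spectral density $f$, after the regressor $e^{\iota t\omega}$ has been added at the frequency $\omega$ that makes this variance largest.

1. For every design and every $f$, a size-controlled test needs effects of order at least $\sqrt{V(f)}$ to reach a given power.

2. This order is attained for every design if $f$ is a doubling weight divided by the squared modulus of a polynomial (Theorem 3.2). Thus guarding against all stationary Gaussian dependence costs about as much as one additional regressor. The conclusion can fail for irregular $f$.

3. One test attains this order simultaneously over the class of spectra in Definition 3.3, which vary boundedly over octaves (Theorem 3.3). In a model with an intercept, the class contains long memory spectra and all AR(1) spectra with coefficient in $[0,1)$. No logarithmic factor is lost, and size remains controlled outside the class.

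The constants depend only on level, power, the number of regressors and the class. The condition of PP for the Eicker statistic turns out to be equivalent to $V(f)<\infty$, so $V(f)$ is its quantitative form. We have not optimized constants. Those for the test in item 3 are far too large for practical use.

Earlier optimality results restrict the dependence under the null hypothesis. Lazarus, Lewis and Stock (2021) and Dou (2024) work with smooth spectra. Müller and Watson (2022) bound the strength of the correlation and, as we do, evaluate a uniformly valid procedure at a benchmark covariance matrix. Dufour (1990) obtains exact tests for AR(1) errors, and Ibragimov and Müller (2010) need approximately independent groups. The efficient estimator of Hannan (1963) and the permutation tests of Romano and Tirlea (2024) are justified asymptotically under weak dependence, while Zhang et al. (2024) average over random regressors. The shift test of Harris (2020) is valid under stationarity alone, but it has no nuisance regressors and comes with no optimality result.

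Several tools are borrowed:

- Adding cyclical regressors to repair a test goes back to the adjusted tests of Preinerstorfer and Pötscher (2016), and our lower bound quantifies their concentration argument.
- Harshaw, Middleton and Sävje (2021) choose conservative quadratic variance estimators by convex programming in randomized experiments.
- The eigenvalue bound in Lemma C.2 adapts the argument of Beckermann and Townsend (2017). The polynomial inequalities it uses are of the type proved by Mastroianni and Totik (2000).
- The adaptive test applies to wavelet variances (Percival (1995)) the random rounding used by Impagliazzo et al. (2022).

We prove the versions of these tools that we need.

Section 2 sets up the framework. Section 3 states the main results and gives examples. Section 4 constructs the tests. Proofs and auxiliary results are in Appendices A–C.

## 2 Framework

Let
$$Y=X\beta+U,\qquad U\sim N(0,\Sigma(f)),\qquad \Sigma(f)=\Big[\int_{-\pi}^{\pi}e^{-\iota(j-l)\omega}f(\omega)\,d\omega\Big]_{j,l=1}^n .$$
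Here $X$ is a nonstochastic real $n\times k$ matrix of rank $k$ with $1\le k<n$, and $\iota$ is the imaginary unit. The spectral density $f$ ranges over the set $\mathfrak F$ of all even, nonnegative, integrable functions that do not vanish almost everywhere. [The error variance is absorbed into $f$.]

We test $R\beta=r$, where $R$ is a nonzero $1\times k$ vector. Fix $0<\alpha<\varpi<1$. A test $\varphi:\mathbb R^n\to[0,1]$ is *valid* if $E_{\beta,f}\varphi\le\alpha$ whenever $R\beta=r$ and $f\in\mathfrak F$. Its *smallest detectable effect* at $f$ is
$$\Delta(\varphi,f)=\inf\{\Delta>0:\ E_{\beta,f}\varphi\ge\varpi\text{ whenever }|R\beta-r|\ge\Delta\},$$
with $\inf\emptyset=\infty$. We write $\Delta^*(f)$ for the infimum of $\Delta(\varphi,f)$ over all valid tests. The tests in this infimum may be tailored to $f$ and need not be invariant.

Let $\mathcal P_m$ be the space of complex polynomials in $z$ of degree less than $m$. We identify $p\in\mathbb C^m$ with $\sum_tp_tz^{t-1}$ and write $p(\omega)$ for its value at $z=e^{\iota\omega}$. A prime denotes transposition without conjugation.

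Functions of $\omega$ are extended periodically, and $|\omega-\nu|$ is distance modulo $2\pi$. For a weight $g$, an interval $I$ and a measure $\mathsf m$ on the circle, put
$$g(I)=\int_Ig,\qquad \|p\|_g^2=\int_{-\pi}^{\pi}|p|^2g,\qquad \|p\|_{\mathsf m}^2=\int|p|^2\,d\mathsf m .$$
Thus $\|p\|_f^2=E|p'U|^2$ for $p\in\mathbb C^n$.

The symbols $\|\cdot\|$ and $\|\cdot\|_{\rm Fr}$ denote the Euclidean (or operator) norm and the Frobenius norm. We write $x\asymp y$ if $x/C\le y\le Cx$, where $C$ is a constant that may change from line to line.

## 3 Power of size-controlled tests in regression models with stationary errors: Main results

### 3.1 The one-cycle variance

Let $a_f'Y$ be the GLS estimator of $R\beta$, and let $v(f)=\|a_f\|_f^2$ be its variance. If $f$ were known, the smallest detectable effect would be of order $\sqrt{v(f)}$.

**Definition 3.1.** The *one-cycle variance* is
$$V(f)=\sup_{\omega}\ \inf\{\|a\|_f^2:\ a\in\mathbb C^n,\ a'X=R,\ a(\omega)=0\}.$$

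The inner infimum is the variance of the best complex-linear unbiased estimator of $R\beta$ once $(e^{\iota t\omega})_t$ has been added to the regressors. [Adding the cosine and the sine as two real regressors gives an upper bound, which can be strictly larger.]

Let $\mathcal W=\{w\in\mathbb C^n:X'w=0\}$. Choose a real basis $w_1,\dots,w_{n-k}$ of $\mathcal W$ that is orthonormal for $\|\cdot\|_f$, and set
$$K_{\mathcal W}(\omega)=\sum_i|w_i(\omega)|^2,\qquad \kappa(f)=\sup_\omega\frac{|a_f(\omega)|^2}{K_{\mathcal W}(\omega)},$$
with $0/0=0$.

For a proper linear subspace $\mathcal L$ of $\mathbb R^n$, PP define $\rho(\omega,\mathcal L)$ as the least integer $s\ge0$ such that $(t^s\cos t\omega)_t$ and $(t^s\sin t\omega)_t$ do not both lie in $\mathcal L$. Put $\mathcal L_0=\{X\beta:R\beta=0\}$.

**Proposition 3.1.** *For every $f\in\mathfrak F$ we have $V(f)=v(f)+\kappa(f)$. Furthermore, $V(f)<\infty$ if and only if $\rho(\omega,\mathcal L_0)=\rho(\omega,\operatorname{span}(X))$ for every $\omega\in[0,\pi]$.*

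The last condition restates the condition for size control in Theorem 3.8 of PP. The first claim shows that computing $V(f)$ takes only a search over one frequency.

### 3.2 Results on the smallest detectable effect

**Definition 3.2.** Let $d\ge0$ be an integer and let $B\ge2$. A weight $g$ that does not vanish almost everywhere is *$B$-doubling* if $g(2I)\le Bg(I)$ for every interval $I$. Here $2I$ is the concentric interval of twice the length. The class $\mathfrak R(d,B)$ consists of those $f\in\mathfrak F$ for which $|Q|^2f$ is $B$-doubling for some nonzero polynomial $Q$ of degree at most $d$.

**Theorem 3.2.** *For all $n$, $X$, $R$ and $r$ the following hold.*

1. *For every $f\in\mathfrak F$,*
$$\Delta^*(f)\ge\frac{(\varpi-\alpha)^2}{6}\sqrt{V(f)}.$$

2. *There is a constant $C$, depending only on $d$ and $B$, such that for every $f\in\mathfrak R(d,B)$,*
$$\Delta^*(f)\le\frac{Ck}{\alpha(1-\varpi)}\sqrt{V(f)}.$$

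Regularity is required only of the spectrum at which power is evaluated. Size is always controlled over all of $\mathfrak F$.

**Example 3.1.** Every stationary ARFIMA$(p_1,\delta,p_2)$ spectrum with $|\delta|<1/2$ belongs to $\mathfrak R(p_1+1,B)$, where $B$ depends only on $p_2$. The autoregressive and moving average roots may be arbitrarily close to the unit circle, at any frequencies. The same holds, with a larger $B$, after multiplication by a function that lies between two fixed positive constants.

**Example 3.2.** Part 2 fails without a restriction on $f$. Let $n\ge3$, $X=(1,0,\dots,0,1)'$, $R=1$ and $r=0$. Let $f_\eta$ be the spectral density of the unit-variance solution of $u_t=-(1-\eta)u_{t-n+1}+\varepsilon_t$, where $0<\eta<1$. Then $V(f_{1/n})=O(1/n)$, but $\liminf_n\Delta^*(f_{1/n})>0$.

### 3.3 One test for unknown persistence

The test behind Part 2 of Theorem 3.2 is valid everywhere, but it is tuned to $f$. We now remove the tuning for spectra whose only possible pole or zero is at frequency zero.

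**Definition 3.3.** The class $\mathfrak G(d,B)$ consists of those $f\in\mathfrak F$ for which $g(\omega)=|1-e^{\iota\omega}|^{2d}f(\omega)$ satisfies, for all $\omega,\nu\in(0,\pi]$,
$$g(\omega)\le Bg(\nu)\ \text{ if }\nu/2\le\omega\le2\nu,\qquad\text{and}\qquad\int_0^\omega g\le B\,\omega\, g(\omega).\tag{1}$$

This class is nonparametric and involves no smoothness. Lemma B.3 shows that it is contained in $\mathfrak R(d,B')$ for a $B'$ depending only on $B$.

For a universal $B$, the class $\mathfrak G(1,B)$ contains every integrable $f=\sigma^2|1-\phi e^{\iota\omega}|^{-2\delta}$ with $0\le\phi\le1$ and $|\delta|\le1$. Indeed, $g(\omega)\asymp\sigma^2\omega^2(1-\phi+\omega)^{-2\delta}$, which is nondecreasing and grows by a bounded factor over each octave. The class is closed under sums.

**Theorem 3.3.** *Suppose $\operatorname{span}(X)$ contains $(t^s)_{t=1}^n$ for $0\le s<d$. Then there is a valid nonrandomized test $\varphi^*$, depending only on $X,R,r,\alpha,d$ and $B$, such that*
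$$\Delta^*(f)\le\Delta(\varphi^*,f)\le C\sqrt{V(f)}\le C'\Delta^*(f)\qquad\text{for every }f\in\mathfrak G(d,B).$$
*The constants $C$ and $C'$ depend only on $\alpha,\varpi,k,d$ and $B$.*

The assumption on $X$ is void for $d=0$. For $d=1$ it asks for an intercept. We do not know whether a single test can achieve the same over all of $\mathfrak R(d,B)$.

**Remark 3.4.** *(Confidence sets)* Consider a confidence set with coverage at least $1-\alpha$ over $\mathfrak F$. Suppose that under $f$, for every $\beta$, it lies within distance $\Delta$ of $R\beta$ with probability at least $\varpi$. It then yields a valid test with $\Delta(\varphi,f)\le\Delta$, so the lower bound applies to it. Proposition 4.4 gives a matching interval.

### 3.4 Interventions and persistent regressors

In the next two examples the model has an intercept that is not involved in the hypothesis, and $f\in\mathfrak G(1,B)$.

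**Example 3.3.** Suppose all regressors are constant on a common stretch of at least $n/4+1$ consecutive dates. Then $V(f)\le Cv(f)$, with $C$ depending only on $B$. This covers a level shift at any known date. It also covers any intervention pattern that follows a sufficiently long untreated period. In these designs $\varphi^*$ is within a constant factor of the infeasible GLS test that knows $f$.

Size-corrected least squares tests do not share this property. Suppose $2\varpi-1>\alpha$, and consider a valid test that rejects when the ordinary least squares (OLS) estimate differs from $r$ by more than some function of the residuals. Its smallest detectable effect is at least a constant times the standard deviation of OLS.

Take a mid-sample level shift and AR(1) errors with coefficient $1-1/n$ and unit innovation variance. OLS is the difference of the two half-sample means, and its variance is of order $n$. The first difference at the break has variance at most 2, so $v(f)\le2$. Hence all such tests lose a factor of order at least $\sqrt n$.

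**Example 3.4.** Let the only other regressor be $x_t=\mu t+\sum_{s=1}^t\varepsilon_s$, where the $\varepsilon_s$ are independent standard normal variables, independent of $U$. We test the slope conditionally on $X$. For every $\epsilon>0$, with probability at least $1-\epsilon$ over $X$,
$$V(f)\asymp\Big(n\int_{1/n}^{\pi}\frac{d\omega}{\omega^2f(\omega)}\Big)^{-1}.\tag{2}$$
The constants depend only on $\epsilon$ and $B$, and in particular not on $\mu$. For AR(1) errors with coefficient $\phi\in[0,1)$ and unit innovation variance, this gives
$$\Delta(\varphi^*,f)\asymp\Delta^*(f)\asymp\frac1{\sqrt n+n(1-\phi)}.$$
Thus one valid test attains the rate $1/n$ of a cointegrating regression. It also attains the rate $1/\sqrt n$ as the regression approaches the spurious case of Granger and Newbold (1974).

With a fixed drift $\mu\ne0$ and errors known to be white noise, the classical rate is $n^{-3/2}$ (cf. West (1988)). By (2), no valid test can gain more than a constant factor from the drift. Here size control necessarily costs a factor of order $\sqrt n$.

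## 4 Construction of the tests

### 4.1 Dominating pairs

For a real nonnegative definite matrix $A=\sum_ip_ip_i'$, write
$$A(\omega)=\sum_{j,l}A_{jl}e^{\iota(j-l)\omega}=\sum_i|p_i(\omega)|^2 .$$

**Definition 4.1.** A *dominating pair* consists of a vector $a\in\mathbb R^n$ and a real nonnegative definite $n\times n$ matrix $A$ such that $a'X=R$, $AX=0$ and $|a(\omega)|^2\le A(\omega)$ for every $\omega$.

For such a pair, $a'Y$ is unbiased for $R\beta$ and $Y'AY=U'AU$. Integrating the last condition gives
$$a'\Sigma(f)a\le\operatorname{tr}(A\Sigma(f))\qquad\text{for every }f\in\mathfrak F.\tag{3}$$

**Lemma 4.1.** *For every dominating pair, every $\beta$, every $f\in\mathfrak F$ and every $c\ge1$,*
$$P_{\beta,f}\big(|a'Y-R\beta|>c\sqrt{Y'AY}\big)\le\tfrac2\pi\arctan(1/c)\le1/c .$$

For $\alpha\le1/2$, Student's critical value with one degree of freedom is therefore always valid for this statistic.

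Let $S(f)$ be the minimum of $\operatorname{tr}(A\Sigma(f))$ over all dominating pairs, with $S(f)=\infty$ if there are none. The minimum is attained because $\|a\|^2\le\operatorname{tr}A$. By the Fejér–Riesz theorem, domination means that some matrix $H\succeq aa'$ has the same sums along diagonals as $A$. Hence $S(f)$ is the value of a semidefinite program.

The next theorem is the analytic core of the paper.

**Theorem 4.2.** *If $f\in\mathfrak R(d,B)$, then $S(f)\le Ck^2V(f)$, with $C$ depending only on $d$ and $B$.*

The dual program allows spectral mass to be spread over arbitrarily many frequencies, whereas $V(f)$ considers one frequency at a time. The proof shows that mass on an arc of length about $1/n$ reaches the residuals through effectively only $O(k)$ directions, whatever the design. It then sums over the arcs.

### 4.2 The adaptive test

We would like to choose the dominating pair from an estimate of $f$. Lemma 4.1 does not cover a pair that depends on the data. We therefore round the estimate so that, with high probability, it equals a rounded population quantity. The amount of rounding needed is itself estimated, in a way that is reliable under every $f\in\mathfrak F$.

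Throughout this subsection $X$ satisfies the assumption of Theorem 3.3, and a dominating pair exists.

*Filtering.* Let $L$ be the least integer with $2L\ge\log_2B+2$. For $h=1,2,4,\dots$ put
$$\psi_h=h^{1/2-L}\,\frac{(1-z^h)^{2L}}{(1-z)^{L}},\qquad m(h)=\lfloor(n-d)/h\rfloor-2L .$$
If $m(h)\ge1$, the polynomials $p_{h,t}=z^{(t-1)h}(1-z)^d\psi_h$, $1\le t\le m(h)$, are linearly independent elements of $\mathcal P_n$. The vector $Y_h=(p_{h,t}'Y)_t$ follows a regression model with a known design $X_h$ of rank at most $k$. Its covariance matrix $\Gamma_h$ is positive definite and Toeplitz.

**Lemma 4.3.** *There are constants $0<c_1\le c_2$, depending only on $B$, with the following property. If $f\in\mathfrak G(d,B)$ and $g$ is as in Definition 3.3, then the diagonal entries of $\Gamma_h$ are at least $c_1g(1/h)$, and $\|\Gamma_h\|\le c_2g(1/h)$.*

Let $h_1>\dots>h_N=1$ be the powers of two with $m(h)\ge2kc_2/c_1$, where $N=0$ is allowed. Write $m_j=m(h_j)$. Since $m(h/2)\ge2m(h)$, we have $m_j\ge2^j$.

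*Estimation.* Let $P_j$ be the orthogonal projection onto $\operatorname{span}(X_{h_j})^\perp$, and put $u_j=P_jY_{h_j}$. Let $\Pi_j$ be the projection, in the Frobenius inner product, onto
$$\mathcal T_j=\{P_jTP_j:\ T\text{ real symmetric Toeplitz}\}.$$
Define
$$\hat\gamma_j=\frac{\|u_j\|^2}{m_j},\qquad\hat\tau_j=\frac{\|\Pi_j(u_ju_j')\|_{\rm Fr}}{m_j},\qquad\hat\Theta=\sum_{j=1}^N\frac{\hat\tau_j}{\hat\gamma_j}.$$
Here $\hat\gamma_j$ estimates the level of $g$ in one octave, and $\hat\tau_j$ measures its sampling error. Let $\hat c$ be the least power of two with $\hat c\ge\max(12/\alpha,\hat\Theta)$.

*Rounding.* Let $\eta$ be uniform on $[0,1)$ and independent of $Y$. For a power of two $c$, put $D_c=40c^5$ and
$$\hat\ell_j(c)=D_c\big\lfloor D_c^{-1}\log\hat\gamma_j+\eta\big\rfloor,\qquad \hat\ell=(\hat\ell_1(\hat c),\dots,\hat\ell_N(\hat c)).$$

*The interval.* For $\ell\in\mathbb Z^N$ let $g_\ell(\omega)=e^{\ell_j}$, where $j$ is the least index with $|\omega|\le\pi/h_j$. If $N=0$, let $g_\ell=1$. Fix a dominating pair $(a_\ell,A_\ell)$ that minimizes
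$$\int_{-\pi}^{\pi} A(\omega)\,|1-e^{\iota\omega}|^{-2d}g_\ell(\omega)\,d\omega.\tag{4}$$
The integral is finite because every element of $\mathcal W$ is divisible by $(1-z)^d$. Finally, put
$$\mathcal I=\Big[a_{\hat\ell}'Y-\hat c\sqrt{Y'A_{\hat\ell}Y},\ \ a_{\hat\ell}'Y+\hat c\sqrt{Y'A_{\hat\ell}Y}\Big].$$
On the null event that some $\hat\gamma_j$ vanishes, set $\mathcal I=\mathbb R$.

**Proposition 4.4.** *The following hold for every $\beta$, with probabilities taken over $Y$ and $\eta$.*

1. *For every $f\in\mathfrak F$, $\Pr(R\beta\in\mathcal I)\ge1-\alpha$.*

2. *For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon,\alpha,k,d$ and $B$, such that for every $f\in\mathfrak G(d,B)$,*
$$\Pr\Big(\sup_{x\in\mathcal I}|x-R\beta|\le C\sqrt{V(f)}\Big)\ge1-\epsilon .$$

## Appendix A: Proofs for Section 3

**Proof of Proposition 3.1:** Every $a\in\mathbb C^n$ with $a'X=R$ is of the form $a_f+w$ with $w\in\mathcal W$, and then $\|a\|_f^2=v(f)+\|w\|_f^2$. The least value of $\|w\|_f^2$ subject to $w(\omega)=-a_f(\omega)$ is $|a_f(\omega)|^2/K_{\mathcal W}(\omega)$. This proves the first claim.

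A polynomial $p$ vanishes at $\omega$ to order at least $s$ if and only if it annihilates $(t^je^{\iota t\omega})_t$ for all $j<s$. The spaces $\mathcal W$ and $\mathbb Ca_f+\mathcal W$ are the annihilators of $\operatorname{span}(X)$ and $\mathcal L_0$, respectively. Hence the trigonometric polynomials $K_{\mathcal W}$ and $K_{\mathcal W}+|a_f|^2$ vanish at $\omega$ to the exact orders $2\rho(\omega,\operatorname{span}(X))$ and $2\rho(\omega,\mathcal L_0)$. Their ratio is even, and it is bounded if and only if these orders agree everywhere. ∎

**Proof of Theorem 3.2:** 1. Write $\Sigma=\Sigma(f)$ and $v=v(f)$. Let $\varphi$ be valid, with power at least $\varpi$ under $f$ whenever $|R\beta-r|\ge\Delta$. Fix $\beta_0$ with $R\beta_0=r$. We use that the total variation distance between $N(0,\Sigma)$ and $N(y,\Sigma)$ is at most $(y'\Sigma^{-1}y)^{1/2}$.

Comparing $\beta_0$ with $\beta_0+\Delta(X'\Sigma^{-1}X)^{-1}R'/v$ gives $\varpi-\alpha\le\Delta/\sqrt v$.

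Next fix $\omega$ with $a_f(\omega)\ne0$. Let $Z$ be the $n\times2$ matrix with rows $(\cos(t-1)\omega,\sin(t-1)\omega)$. Write $Z=XH+Z_\perp$, where $H=(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-1}Z$. We have $RH=a_f'Z$ and
$$\Sigma^{-1}-\Sigma^{-1}X(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-1}=\sum_iw_iw_i'.$$
Consequently $\|RH\|=|a_f(\omega)|$ and $\operatorname{tr}(Z_\perp'\Sigma^{-1}Z_\perp)=K_{\mathcal W}(\omega)$.

For $b>0$, the positive definite matrix $\Sigma+b^2ZZ'$ is a limit of matrices $\Sigma(f+f_j)$, where $f_j$ concentrates at $\pm\omega$. Hence the size constraint extends to it. With $\xi\sim N(0,I_2)$ independent of $U$,
$$\begin{aligned}\alpha&\ge E\varphi\big(X(\beta_0+bH\xi)+bZ_\perp\xi+U\big)\\&\ge\varpi\Pr(|bRH\xi|\ge\Delta)-b\sqrt{K_{\mathcal W}(\omega)}\\&\ge\varpi-\frac{\Delta}{b|a_f(\omega)|}-b\sqrt{K_{\mathcal W}(\omega)}.\end{aligned}$$
Optimizing over $b$ gives $(\varpi-\alpha)^2|a_f(\omega)|\le4\Delta\sqrt{K_{\mathcal W}(\omega)}$. Altogether,
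$$\Delta\ge\tfrac14(\varpi-\alpha)^2\max(v,\kappa(f))^{1/2}.$$
Part 1 follows from Proposition 3.1 and $4\sqrt2<6$.

2. We may assume $V(f)<\infty$. By Theorem 4.2, a dominating pair attaining $S(f)$ exists. Reject if $|a'Y-r|>\alpha^{-1}\sqrt{Y'AY}$. This test is valid by Lemma 4.1. It accepts only if
$$|R\beta-r|\le|a'U|+\alpha^{-1}\sqrt{U'AU}.$$
By (3), the right-hand side has expectation at most $2\alpha^{-1}\sqrt{S(f)}$ under $f$. Markov's inequality and Theorem 4.2 complete the proof. ∎

**Proof of Theorem 3.3:** By Proposition 3.1, finiteness of $V(f)$ does not depend on $f$. If $V$ is infinite, take $\varphi^*=0$. Otherwise a dominating pair exists by Theorem 4.2.

Construct $\mathcal I$ with $\alpha/2$ in place of $\alpha$. Put $\varphi(y)=\Pr(r\notin\mathcal I\mid Y=y)$ and $\varphi^*=\mathbf 1\{\varphi>1/2\}$. Then $\varphi^*\le2\varphi$ and $1-\varphi^*\le2(1-\varphi)$. Proposition 4.4, with $\epsilon=(1-\varpi)/2$, gives validity and the middle inequality. The first inequality holds by definition, and the last is Part 1 of Theorem 3.2. ∎

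**Proof of the claim in Example 3.1:** Let $Q$ be $1-z$ times the autoregressive polynomial. Then $g=|Q|^2f$ is a constant times a product of at most $p_2+1$ factors $|z-\zeta|^{b}$ with $0\le b\le3$.

Let $|I|\le\pi$, and for one factor let $D=\sup_{2I}|z-\zeta|$. If $D\ge4|I|$, then $|z-\zeta|\ge D/2$ on $I$. Otherwise $|z-\zeta|\ge\epsilon D/4$ outside a subset of $I$ of length at most $\pi\epsilon|I|$. Taking $\epsilon=1/(2\pi(p_2+1))$ gives $g(I)\ge C^{-1}|I|\sup_{2I}g$.

For longer $I$, the same bound follows by applying it to disjoint subintervals of length $\pi$. This bound implies doubling. ∎

**Proof of the claims in Example 3.2:** The matrix $\Sigma(f_\eta)$ is the identity, except that its $(1,n)$ and $(n,1)$ entries equal $\eta-1$. Thus $a_{f_\eta}=X/2$, $v(f_\eta)=\eta/2$ and $K_{\mathcal W}\ge n-2$. Hence $V(f_{1/n})\le1/(2n)+1/(n-2)$.

Fix $\eta$ and let $n>2/\eta$. Mix $P_{\beta,f_{1/n}}$ over $\beta\sim N(0,(\eta-1/n)/2)$. Under this mixture and under $P_{0,f_\eta}$, the variables $Y_1+Y_n,\ Y_1-Y_n,\ Y_2,\dots,Y_{n-1}$ are independent centered Gaussians. Only the variance of $Y_1-Y_n$ differs, being $4-2/n$ in the first case and $4-2\eta$ in the second.

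A valid test with power $\varpi$ for $|\beta|\ge\Delta$ therefore satisfies $\varpi-\alpha\le C\eta+2\Delta/\sqrt\eta$, with $C$ universal. Now take $\eta$ small. ∎

**Proof of the claims in Example 3.3:** Let $g=|1-z|^2f$, which is doubling by Lemma B.3. Write $a_f=(z-1)\tilde a$, so that $\|\tilde a\|_g^2=v(f)$. Let the stretch have $m+1$ dates, with $m\ge n/4$, and fix $\omega$.

By Lemma B.2, $|\tilde a(\omega)|^2\le Cnv(f)/g_n(\omega)$. The same lemma and a shift in time give a polynomial $p$ such that $p(\omega)=1$, $\|p\|_g^2\le Cg_n(\omega)/n$, and $(z-1)p$ is supported on the stretch. Then $(z-1)p\in\mathcal W$. So $a_f-\tilde a(\omega)(z-1)p$ is unbiased, vanishes at $\omega$, and has squared norm at most $Cv(f)$.

For the claim about OLS, condition on $U$. The values of $R\beta-r$ at which the test accepts form an interval centered at minus the estimation error. Suppose the test has power $\varpi$ at $\pm\Delta$. With probability at least $2\varpi-1-\alpha$, this interval contains $0$ but neither $\Delta$ nor $-\Delta$. On that event the Gaussian estimation error is at most $\Delta$ in absolute value, which proves the claim. ∎

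**Proof of (2):** Let $g=|1-z|^2f$, and let $G_m$ be its $m\times m$ Toeplitz matrix. Let $\Lambda$ denote the quantity inside the parentheses in (2). The maximum in Lemma B.2 integrates to $2\pi\operatorname{tr}G_m^{-1}$. By Lemmata B.2 and B.3, therefore,
$$\operatorname{tr}G_m^{-1}\asymp m\int_{-\pi}^{\pi}1/g_m\asymp\Lambda\qquad\text{for }n/4\le m\le n.$$
The unbiased weights are $(z-1)\tilde a$ with $\tilde a\in\mathbb C^{n-1}$ and $\tilde a'\tilde x=1$, where $\tilde x_t=\mu+\varepsilon_{t+1}$.

*Upper bound.* Let $m=\lfloor(n-1)/2\rfloor$, so that $m\ge n/4$. For $t\le m$ put $\xi^\pm_t=\tilde x_t\pm\tilde x_{n-t}$, and let $T_\pm=(\xi^\pm)'G_m^{-1}\xi^\pm$.

Define $\tilde a_\pm$ by placing $G_m^{-1}\xi^\pm/T_\pm$ in the first $m$ coordinates, plus or minus its reversal in the last $m$ coordinates, and zero in any remaining one. Then $\tilde a_\pm'\tilde x=1$ and $\|\tilde a_\pm\|_g^2\le4/T_\pm$.

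Up to a common factor of modulus one, $\tilde a_+(\omega)=b_+$ and $\tilde a_-(\omega)=\iota b_-$ with $b_\pm$ real. The combination
$$\frac{b_+\tilde a_--\iota b_-\tilde a_+}{b_+-\iota b_-}$$
is unbiased and vanishes at $\omega$. [If $b_+=b_-=0$, use $\tilde a_+$.] Its two coefficients have modulus at most one, so $V(f)\le16/\min(T_+,T_-)$.

Each $\xi^\pm$ is Gaussian with covariance matrix $2I_m$. By Lemma B.4(i), $\min(T_+,T_-)\ge\Lambda/C$ with probability at least $1-\epsilon/2$.

*Lower bound.* For each $\omega\in(0,\pi]$ there is an unbiased $\tilde a$ with $\tilde a(\omega)=0$ and $\|\tilde a\|_g^2\le V(f)$. Letting $\omega\to0$ and using compactness, we find one whose coordinates sum to zero. With $\varepsilon=(\varepsilon_2,\dots,\varepsilon_n)'$ it follows that
$$1=|\tilde a'\varepsilon|^2\le V(f)\,\varepsilon'G_{n-1}^{-1}\varepsilon .$$
Markov's inequality completes the proof. ∎

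## Appendix B: Auxiliary results

In this appendix constants depend only on $d$ and $B$, and $s=\log_2B$. For a $B$-doubling weight $g$ and an integer $m\ge1$, put
$$g_m(\omega)=\frac m2\int_{\omega-1/m}^{\omega+1/m}g .$$
Iterating the doubling property gives $g(\lambda I)\le B\lambda^sg(I)$ for $\lambda\ge1$. Hence $g_m>0$, $g_m\asymp g_n$ for $n/4\le m\le n$, and
$$g_m(\omega)\le B(1+m|\omega-\nu|)^sg_m(\nu).\tag{5}$$

**Lemma B.1.** *There is an integer $M\ge4$, depending only on $d$ and $B$, with the following property. Let $g$ be $B$-doubling, and let $q>0$ satisfy $q(\omega)\le(1+m|\omega-\nu|)^{2d}q(\nu)$ for all $\omega,\nu$. Divide the circle into $Mm$ closed arcs $J$ of equal length. Then $(g/q)(J)\asymp g_m(\omega)/(mq(\omega))$ for $\omega\in J$. Moreover, for all $p\in\mathcal P_m$,*
$$\|p\|_{g/q}^2\asymp\|p\|_{g_m/q}^2\asymp\sum_J(g/q)(J)\min_J|p|^2\asymp\sum_J(g/q)(J)\max_J|p|^2 .$$

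**Proof:** For any fixed $M$, the first claim follows from doubling and the condition on $q$. Put $\tilde g=g_m/q$. Let $\dot p$ denote the derivative with respect to $\omega$, and set
$$p^\#(\omega)=\sup_{|\nu-\omega|\le2/m}\big(|p(\nu)|+|\dot p(\nu)|/m\big).$$

Fix a smooth compactly supported function $\chi$ that equals one on $[-1,1]$. The kernel $\Phi(x)=(2\pi)^{-1}\sum_j\chi(j/m)e^{\iota jx}$ reproduces $\mathcal P_m$ under convolution. By Poisson summation,
$$|\Phi(x)|+|\dot\Phi(x)|/m\le Cm(1+m|x|)^{-s-2d-2}.$$
The Cauchy–Schwarz inequality therefore gives
$$p^\#(\omega)^2\le C\int_{-\pi}^{\pi} m(1+m|\omega-x|)^{-s-2d-2}|p(x)|^2\,dx.$$
Multiply by $\tilde g(\omega)\le B(1+m|\omega-x|)^{s+2d}\tilde g(x)$ and integrate. This yields $\int(p^\#)^2\tilde g\le C_0\|p\|_{\tilde g}^2$, with $C_0$ independent of $M$.

For $\omega\in J$ we have $\max_J|p|\le p^\#(\omega)$ and $|p(\omega)|\le\min_J|p|+(2\pi/M)p^\#(\omega)$. Thus
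$$\sum_J\tilde g(J)\max_J|p|^2\le C_0\|p\|_{\tilde g}^2,\qquad\|p\|_{\tilde g}^2\le2\sum_J\tilde g(J)\min_J|p|^2+\frac{8\pi^2C_0}{M^2}\|p\|_{\tilde g}^2 .$$
Choose $M$ with $8\pi^2C_0/M^2\le1/2$. Both sums are then comparable to $\|p\|^2_{\tilde g}$. Finally, $\tilde g(J)\asymp(g/q)(J)$, and $\|p\|_{g/q}^2$ lies between the two sums in the statement. ∎

**Lemma B.2.** *If $g$ is $B$-doubling, then for all $m\ge1$ and all $\omega$,*
$$\max_{0\ne p\in\mathcal P_m}\frac{|p(\omega)|^2}{\|p\|_g^2}\asymp\frac m{g_m(\omega)}.$$

**Proof:** The upper bound follows from Lemma B.1 with $q=1$. For the lower bound, let $b=\lceil s\rceil+1$, $l=\lceil m/b\rceil$ and
$$p(\nu)=\Big(l^{-1}\sum_{j=0}^{l-1}e^{\iota j(\nu-\omega)}\Big)^b .$$
Then $p\in\mathcal P_m$, $p(\omega)=1$ and $|p(\nu)|\le C(1+m|\nu-\omega|)^{-b}$. Lemma B.1 and (5) give $\|p\|_g^2\le Cg_m(\omega)/m$. ∎

**Lemma B.3.** *Let $g$ be as in Definition 3.3. Then $g$ is doubling, with a constant depending only on $B$. Furthermore, $g_m(\omega)\asymp g(\max(|\omega|,1/m))$, and*
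$$g(\omega)\le B\max(\omega/\nu,\nu/\omega)^sg(\nu)\qquad\text{for }\omega,\nu\in(0,\pi].$$

**Proof:** The last claim follows by iterating the first condition in (1).

Let $I$ have length at most $\pi$ and center at distance $x$ from zero. If $x\ge|I|$, then $g\asymp g(x)$ on $I$. If $x<|I|$, then all of $I$ is within $3|I|/2$ of zero, and at least half of $I$ is at distance at least $|I|/4$ from zero. In both cases (1) gives
$$g(I)\asymp|I|\,g(\max(x,|I|)).$$
It follows that $g(I)\asymp|I|g(\pi)$ for longer intervals. These two relations imply the remaining claims. ∎

**Lemma B.4.** *Let $Z=\sum_l\pi_l\xi_l^2$, where the $\xi_l$ are independent standard normal variables, $\pi_l\ge0$ and $\sum_l\pi_l=1$.*

*(i) For $x>0$, $\Pr(Z\le x)\le\sqrt{ex}$. This remains true if constants are added to the $\xi_l$.*

*(ii) $E|\log Z|\le20\,(\sum_l\pi_l^2)^{1/2}$.*

**Proof:** (i) With or without added constants,
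$$\Pr(Z\le x)\le e^{1/2}Ee^{-Z/(2x)}\le e^{1/2}\prod_l(1+\pi_l/x)^{-1/2}\le\sqrt{ex}.$$

(ii) We have $|\log Z|\le8|Z-1|\max(1,Z^{-1/8})$ and $\operatorname{Var}Z=2\sum_l\pi_l^2$. By convexity, $EZ^{-1/4}\le E|\xi_1|^{-1/2}<2$. The claim follows from the Cauchy–Schwarz inequality and $8\sqrt6<20$. ∎

## Appendix C: Proofs for Section 4

**Proof of Lemma 4.1:** Write $\Sigma=\Sigma(f)$. The event in question is $\xi'H\xi>0$, where $\xi$ is standard normal and
$$H=\Sigma^{1/2}(aa'-c^2A)\Sigma^{1/2}.$$
This matrix has at most one positive eigenvalue, and we may assume that it has one, say $\lambda$. Then $\lambda\le a'\Sigma a$. By (3),
$$\operatorname{tr}H\le(1-c^2)a'\Sigma a\le(1-c^2)\lambda.$$
So the absolute values of the negative eigenvalues sum to at least $c^2\lambda$.

The probability is therefore at most $\Pr(\xi_0^2>c^2\sum_l\pi_l\xi_l^2)$, for independent standard normal variables and nonnegative weights $\pi_l$ summing to one. The map $x\mapsto\Pr(\xi_0^2>c^2x)$ is convex. As in Mickey and Brown (1966), this bounds the probability by $\Pr(\xi_0^2>c^2\xi_1^2)=\frac2\pi\arctan(1/c)$. ∎

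For the next two lemmata let $f\in\mathfrak R(d,B)$. Write $g=|Q|^2f$, where we may take $Q$ monic, with roots $\zeta_j$. Let $J$ range over the arcs of Lemma B.1 with $m=n$, and put
$$K(\omega)=\max_{0\ne p\in\mathcal P_n}\frac{|p(\omega)|^2}{\|p\|_f^2}>0.$$
Until the end of the proof of Theorem 4.2, constants depend only on $d$ and $B$.

**Lemma C.1.** *If $n\ge2d$, then $\sum_J\max_J(|p|^2/K)\le C\|p\|_f^2$ for every $p\in\mathcal P_n$.*

**Proof:** Call $J$ exceptional if it contains a point within distance $1/n$ of a root of $Q$. There are at most $C$ exceptional arcs. Each contributes at most $\|p\|_f^2$, by the definition of $K$.

Let $q(\omega)=\prod_j(|e^{\iota\omega}-\zeta_j|+1/n)^2$. This function satisfies the condition of Lemma B.1. Moreover, $|Q|^2\le q$ everywhere, and $|Q|^2\ge4^{-d}q$ on the arcs that are not exceptional.

Restrict the maximum defining $K$ to $Q\mathcal P_{n-d}$ and apply Lemma B.2. On an arc $J$ that is not exceptional, this gives
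$$\frac1{K(\omega)}\le\frac{Cg_n(\omega)}{n|Q(\omega)|^2}\le C\,(g/q)(J).$$
By Lemma B.1, these arcs contribute at most $C\|p\|_{g/q}^2\le C\|p\|_f^2$. ∎

For a finite measure $\mathsf m$ on the circle, put
$$\lambda(\mathsf m)=\max_{0\ne w\in\mathcal W}\|w\|_{\mathsf m}^2/\|w\|_f^2 .$$

**Lemma C.2.** *If $\mathsf m$ is concentrated on one of the two halves of an arc $J$, then $\int K_{\mathcal W}\,d\mathsf m\le Ck\,\lambda(\mathsf m)$.*

**Proof:** Let $\lambda_1\ge\dots\ge\lambda_{n-k}$ be the eigenvalues of the form $\|\cdot\|_{\mathsf m}^2$ on $(\mathcal W,\|\cdot\|_f)$. Their sum is $\int K_{\mathcal W}\,d\mathsf m$, and $\lambda_1=\lambda(\mathsf m)$. It suffices to show that
$$\lambda_{k+d+l+1}\le C4^{-l}\lambda_1\qquad\text{whenever }l\ge0\text{ and }k+d+l<n-k.\tag{6}$$

Let $\zeta$ be the midpoint of the half arc, viewed as a point of the unit circle. Put $x=|J|/4$, so that $x\le\pi/8$, and let $\varrho=2\sin(x/2)$. On the half arc, $|z-\zeta|\le\varrho$.

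Exactly one endpoint of the partition is at arc distance $x$ from $\zeta$. All others are at arc distance at least $3x$. Since $\sin(3x/2)\ge2\sin(x/2)$, every arc of the partition has an endpoint at which $|z-\zeta|\ge2\varrho$.

Apply Lemma B.1 with $q=1$ to both $p$ and $(z-\zeta)^lp$, evaluating at these endpoints. This gives
$$(2\varrho)^{2l}\|p\|_g^2\le C\|(z-\zeta)^lp\|_g^2\qquad\text{for all }p\in\mathcal P_{n-l},\tag{7}$$
with $C$ independent of $l$.

Now consider those $p\in\mathcal P_{n-d-l}$ for which both $Qp$ and $w=(z-\zeta)^lQp$ belong to $\mathcal W$. These are at most $2k$ linear conditions. The resulting vectors $w$ therefore form a subspace of $\mathcal W$ of codimension at most $k+d+l$. For each of them, (7) gives
$$\|w\|_{\mathsf m}^2\le\varrho^{2l}\|Qp\|_{\mathsf m}^2\le\varrho^{2l}\lambda_1\|p\|_g^2\le C4^{-l}\lambda_1\|(z-\zeta)^lp\|_g^2=C4^{-l}\lambda_1\|w\|_f^2 .$$
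The Courant–Fischer theorem now yields (6). ∎

**Proof of Theorem 4.2:** We may assume $\kappa=\kappa(f)<\infty$. Write $a=a_f$, so that $|a|^2\le\kappa K_{\mathcal W}$ everywhere.

*Step 1:* We show that, for every finite measure $\mathsf m$,
$$\|a\|_{\mathsf m}^2\le Ck^2V(f)\,\lambda(\mathsf m).\tag{8}$$
If $n<2d$, this follows from $\|a\|_{\mathsf m}^2\le\kappa\int K_{\mathcal W}\,d\mathsf m\le\kappa n\lambda(\mathsf m)$.

Otherwise, complete $w_1,\dots,w_{n-k}$ to an orthonormal basis of $(\mathcal P_n,\|\cdot\|_f)$ by $y_1,\dots,y_k$. Then $K=K_{\mathcal W}+\sum_i|y_i|^2$, and so
$$|a|^2=\frac{|a|^2K_{\mathcal W}+|a|^2\sum_i|y_i|^2}{K}\le\theta K_{\mathcal W},\qquad\text{where}\quad\theta=\frac{|a|^2+\kappa\sum_i|y_i|^2}{K}.$$
Lemma C.1 gives $\sum_J\max_J\theta\le C(v(f)+k\kappa)\le CkV(f)$.

Restricting $\mathsf m$ to a half arc cannot increase $\lambda(\mathsf m)$. So Lemma C.2 gives $\int_JK_{\mathcal W}\,d\mathsf m\le Ck\lambda(\mathsf m)$ for every $J$. Multiplying by $\max_J\theta$ and summing over $J$ proves (8).

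*Step 2:* Let $t=Ck^2V(f)$ be the factor in (8), and let $W=(w_1,\dots,w_{n-k})$. Consider
$$\Psi(H,\mathsf m)=\int\big((WHW')(\omega)-|a(\omega)|^2\big)\,d\mathsf m(\omega).$$
Here $H$ ranges over the real nonnegative definite matrices with $\operatorname{tr}H\le t$, and $\mathsf m$ over the symmetric probability measures on the circle. Both sets are convex and compact, the second in the weak topology. The function $\Psi$ is continuous and affine in each argument.

For symmetric $\mathsf m$, the Gram matrix of the $w_i$ in $L^2(\mathsf m)$ is real. Hence, by (8),
$$\max_H\Psi(H,\mathsf m)=t\lambda(\mathsf m)-\|a\|_{\mathsf m}^2\ge0.$$
By the minimax theorem, a single $H$ satisfies $\Psi(H,\mathsf m)\ge0$ for all such $\mathsf m$. The integrand is even in $\omega$, so taking equal masses at $\pm\omega$ shows that $(a,WHW')$ is a dominating pair. Finally, $\operatorname{tr}(WHW'\Sigma(f))=\operatorname{tr}H\le t$. ∎

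**Proof of Lemma 4.3:** We have
$$|\psi_h(\omega)|^2=h^{1-2L}\,\frac{|2\sin(h\omega/2)|^{4L}}{|2\sin(\omega/2)|^{2L}} .$$
This is at least $h/C$ for $1/(2h)\le\omega\le1/h$. Each diagonal entry of $\Gamma_h$ equals $\|\psi_h\|_g^2$, so (1) gives the first claim.

For $0<|\omega|\le\pi$, the displayed expression is at most $Ch\min(h|\omega|,(h|\omega|)^{-1})^{2L}$. By Lemma B.3 and the choice of $L$,
$$|\psi_h(\omega)|^2g(\omega)\le Ch\,g(1/h)(1+h|\omega|)^{-2}.$$
Hence, for real $y$,
$$y'\Gamma_hy=\int_{-\pi}^{\pi}|y(h\omega)|^2|\psi_h(\omega)|^2g(\omega)\,d\omega\le Cg(1/h)\int_{\mathbb R}\frac{|y(x)|^2}{1+x^2}\,dx\le Cg(1/h)\|y\|^2 .$$
The last step uses Parseval's identity on each period. ∎

**Proof of Proposition 4.4:** For every $f\in\mathfrak F$ and every $\beta$, we have $u_j\sim N(0,\Omega_j)$ with $\Omega_j=P_j\Gamma_{h_j}P_j\in\mathcal T_j$. This matrix is nonzero because $m_j>k$. Put
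$$\gamma_j=\frac{\operatorname{tr}\Omega_j}{m_j},\qquad\tau_j=\frac{\|\Omega_j\|_{\rm Fr}}{m_j},\qquad\Theta=\sum_j\frac{\tau_j}{\gamma_j}.$$
Define $\ell_j(c)$ like $\hat\ell_j(c)$, but with $\gamma_j$ in place of $\hat\gamma_j$. The vector $\ell(c)$ depends on $\eta$ and $f$, but not on $Y$.

For real $x$ and $y$ we have $\Pr(\lfloor x+\eta\rfloor\ne\lfloor y+\eta\rfloor)\le|x-y|$. Together with Lemma B.4(ii), this gives
$$E|\log(\hat\gamma_j/\gamma_j)|\le\frac{20\tau_j}{\gamma_j},\qquad\Pr\big(\hat\ell_j(c)\ne\ell_j(c)\big)\le\frac{20\tau_j}{D_c\gamma_j}.\tag{9}$$

*Part 1.* We first show that $\hat\Theta$ is rarely much smaller than $\Theta$. Since $\Omega_j\in\mathcal T_j$,
$$\hat\tau_j\ge\frac{u_j'\Omega_ju_j}{m_j\|\Omega_j\|_{\rm Fr}}.$$
The right-hand side is a nonnegative Gaussian quadratic form with mean $\tau_j$. By Lemma B.4(i) and Markov's inequality, for $x>0$,
$$\Pr\Big(\frac{\hat\tau_j}{\hat\gamma_j}<x^3\frac{\tau_j}{\gamma_j}\Big)\le\Pr(\hat\tau_j<x^2\tau_j)+\Pr(\hat\gamma_j>\gamma_j/x)\le3x .$$
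Let $\Theta'$ be the sum of $\tau_j/\gamma_j$ over those $j$ for which the event on the left occurs. Then $E\Theta'\le3x\Theta$ and $\hat\Theta\ge x^3(\Theta-\Theta')$. Therefore
$$\Pr(\hat\Theta<x^3\Theta/2)\le6x.\tag{10}$$
No independence across $j$ has been used.

Fix a power of two $c\ge12/\alpha$. We claim that $\Pr(\hat c=c,\ R\beta\notin\mathcal I)\le6/c$.

*Case 1:* Suppose $\Theta>2c^4$. Then $\hat c=c$ implies $\hat\Theta\le c<c^{-3}\Theta/2$. The claim follows from (10) with $x=1/c$.

*Case 2:* Suppose $\Theta\le2c^4$. Then (9) gives $\Pr(\hat\ell(c)\ne\ell(c))\le1/c$. Given $\eta$, the pair $(a_{\ell(c)},A_{\ell(c)})$ is nonrandom. By Lemma 4.1, its interval with critical value $c$ misses $R\beta$ with probability at most $1/c$. The probability in question is thus at most $2/c$.

Summing $6/c$ over all powers of two $c\ge12/\alpha$ gives at most $\alpha$.

*Part 2.* Constants may now depend on $\epsilon,\alpha,k,d$ and $B$. By Lemma 4.3 and the choice of the $h_j$,
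$$\operatorname{tr}\Omega_j\ge(c_1m_j-c_2k)g(1/h_j)\ge\tfrac12c_1m_jg(1/h_j),\qquad\|\Omega_j\|\le c_2g(1/h_j).$$
Hence $\gamma_j\asymp g(1/h_j)$ and $\tau_j/\gamma_j\le Cm_j^{-1/2}\le C2^{-j/2}$.

The space $\mathcal T_j$ has an orthonormal basis $(T_i)$ with at most $m_j$ elements. Thus
$$m_j^2E\hat\tau_j^2=\sum_iE(u_j'T_iu_j)^2=\|\Omega_j\|_{\rm Fr}^2+2\sum_i\operatorname{tr}(T_i\Omega_jT_i\Omega_j)\le3m_j\|\Omega_j\|^2 ,$$
and so $E\hat\tau_j/\gamma_j\le C2^{-j/2}$.

Put $\Xi=\sum_j|\log(\hat\gamma_j/\gamma_j)|$. Then $E\Xi\le C$ by (9), and $\hat\Theta\le e^{\Xi}\sum_j\hat\tau_j/\gamma_j$. Consequently there is a constant $c_0$ such that
$$\Pr(\Xi\le c_0,\ \hat c\le c_0)\ge1-\epsilon/3 .$$
By (9), there is also a constant $j_0$ such that, with probability at least $1-\epsilon/3$, we have $\hat\ell_j(c)=\ell_j(c)$ for all $j>j_0$ and all powers of two $c\le c_0$.

Let $\mathcal N(\eta)$ be the set of $\ell\in\mathbb Z^N$ that satisfy the following two conditions:

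- Beyond the index $j_0$, $\ell$ agrees with $\ell(c)$ for some power of two $c\le c_0$.
- For all $j$, $|\ell_j-\log\gamma_j|\le c_0+40c_0^5$.

This set has at most $C$ elements and does not depend on $Y$. It contains $\hat\ell$ on the intersection of the two events above.

Suppose $N\ge1$. Maximality of $h_1$ gives $h_1\asymp n$. Lemma B.3 then shows that $g_\ell\asymp g_n$ for every $\ell\in\mathcal N(\eta)$. If $N=0$, then $n\le C$, and the same relation holds after multiplying $g_\ell$ by $g(1)$, which does not affect the minimization of (4).

For any dominating pair, $A(\omega)|1-e^{\iota\omega}|^{-2d}$ is a sum of squared moduli of elements of $\mathcal P_n$. By Lemma B.1, the objective (4) is therefore comparable to $\operatorname{tr}(A\Sigma(f))$, uniformly over dominating pairs. Lemma B.3 and Theorem 4.2 now give
$$\operatorname{tr}(A_\ell\Sigma(f))\le CS(f)\le CV(f)\qquad\text{for every }\ell\in\mathcal N(\eta).$$

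With probability at least $1-2\epsilon/3$,
$$\sup_{x\in\mathcal I}|x-R\beta|\le\sum_{\ell\in\mathcal N(\eta)}\Big(|a_\ell'U|+c_0\sqrt{U'A_\ell U}\Big).$$
By (3), the conditional expectation of the right-hand side given $\eta$ is at most $C\sqrt{V(f)}$. Markov's inequality completes the proof. ∎
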